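# Integrable Symmetries of Quadratic Diffieties: Homogeneity without Flatness, Rigidity and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real analytic diffieties with a fixed Cartan field. For every $m\ge2$, we give a polynomial system with $m$ controls whose integrable symmetries are generically transitive on jets of every order, although it is nowhere flat and has no trivial factor. It belongs to a class of quadratic systems defined by anisotropic Hermitian forms over $\mathbb R[\partial]$. When the forms are applied to derivatives of high enough order, we prove that every local isomorphism in this class is affine in the free variables. This classifies these diffieties and determines their integrable symmetries of all orders. In an example with two controls, the automorphism group modulo translations and homotheties is the free product $SO(2)*\mathbb Z/2$. Finally, no algorithm decides whether a polynomial control system has a nonzero integrable symmetry.

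## Introduction

An infinitesimal symmetry of an underdetermined differential system may involve derivatives of high order, and then it generally has no flow. Kaminski and Ollivier [KO] proposed to use the *integrable* symmetries, which do have a flow, to classify diffieties locally and to test flatness [FLMR]. Their examples suggest an alternative: either these symmetries form a small finite dimensional space, or the diffiety has a trivial factor and they depend on arbitrary functions.

They ask what lies between these two cases, whether a nonflat diffiety can have infinitely many independent integrable symmetries, and whether one can decide that $0$ is the only one. Products with a trivial diffiety settle the second question formally. The real issue is whether an abundance of integrable symmetries forces a trivial factor.

We show that even transitivity does not. For $m\ge 2$ and $2a\ge m$, consider
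$$
\dot z_k=L(u^{(k)}),\quad a\le k<a+m,\qquad L(u)=u_1^2+\dots+u_m^2+u_2\dot u_1-u_1\dot u_2. \tag{0.1}
$$
The integrable symmetries of this system are generically transitive on jets of every order, so they have no differential invariant. Yet no family of its solutions can be expressed through an arbitrary function and finitely many of its derivatives (th. 4.1).

For $m=2$ and $a\ge7$ we determine all the time-independent local automorphisms. The integrable symmetries of order at most $\varpi$ in $u$ depend on exactly $\lfloor\varpi/2\rfloor+6$ constants (th. 4.2). This linear growth lies strictly between the two cases above.

The computation follows from a rigidity theorem (th. 3.1). For anisotropic quadratic systems with $a$ above an explicit bound, local Lie–Bäcklund equivalence of arbitrary order reduces to congruence of Hermitian forms over $\mathbb R[\partial]$. The same theorem yields a negative answer to the decision problem (th. 5.1).

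Integrable higher symmetries were studied by Chetverikov [Ch], and automorphisms that increase the order by Tryhuk and Chrastinová [TC]. With one free function the alternative holds: a regular completely nonholonomic distribution of rank $2$ with an infinite dimensional symmetry algebra is the Cartan distribution of a jet space. See Anderson and Kruglikov [AK], who also compute the symmetries of the quadratic equations $y^{(k)}=(z^{(n)})^2$. In higher rank, finiteness criteria are given by Kruglikov [Kr] and by Doubrov and Zelenko [DZ]. These results concern a fixed finite dimensional manifold, whereas no finite jet space carries all the symmetries of (0.1).

Bounding the order of a morphism by inspecting its highest derivatives goes back to Hilbert [Hi]. It gives the criterion of Sluis [Sl] and Rouchon [Ro], and Pomet's theorem [Po] that dynamic equivalence reduces to static equivalence for systems that are not ruled. These are the closest predecessors of th. 3.1. They do not apply to (0.1), which is affine in its controls $u^{(a+m)}$ and has automorphisms of unbounded order. We bound the order only after a linear change of variables with constant coefficients, found by the classical row reduction of polynomial matrices [Fo].

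Section 1 introduces quadratic diffieties, and section 2 proves the order bound. Section 3 gives the local classification. Section 4 treats (0.1), and section 5 the decision problem. Throughout, we work over $\mathbb R$ and do not allow changes of time.

## 1. Theoretical framework

### 1.1. Diffieties and integrable symmetries

Functions are real analytic and depend locally on finitely many coordinates. A system $\dot x=f(x,w)$ defines a diffiety $\mathfrak X$ with coordinates $x,w,\dot w,\dots$, whose Cartan field $\tau$ is the total derivative. Morphisms commute with $\tau$. The trivial diffiety $\mathbb T^p$ corresponds to $p$ free functions.

We write $\mathfrak X_t=\mathbb R\times\mathfrak X$, with $\tau t=1$. Objects on $\mathfrak X_t$ may depend on time, and objects on $\mathfrak X$ may not. The system is *flat* where $\mathfrak X_t$ is locally isomorphic to a jet space $\mathbb T^p_t$.

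**Definition 1.1.** A *symmetry* is a vector field $\delta$ on an open set such that $[\delta,\tau]=0$. On $\mathfrak X_t$ we also require $\delta t=0$. It is *integrable* if all the $\delta^kx$ and $\delta^kw$ depend on one finite set of coordinates.

The diffiety $\mathfrak X$ is *homogeneous* if, for every finite set of coordinates, the integrable symmetries span the tangent space in these coordinates at all points of a dense open set.

Trivial diffieties are homogeneous. On a homogeneous diffiety, a function killed by all integrable symmetries is locally constant.

**Lemma 1.2** ([KO, subsec. 2.2–2.3]). *Let $\delta$ be integrable. Near each point of a dense open subset of its domain, the series $e^{\varepsilon\delta}x$ and $e^{\varepsilon\delta}w$ converge to analytic functions of $\varepsilon$ and of finitely many coordinates. For small $\varepsilon$ they define local isomorphisms.*

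Indeed, where the family $(\delta^kx,\delta^kw)$ has maximal rank, $\delta$ induces an ordinary analytic vector field on a maximal independent subfamily.

### 1.2. Quadratic diffieties

Let $R=\mathbb R[\partial]$, where $\partial$ acts on functions as $\tau$. For a matrix over $R$, put $G^*=G(-\partial)^T$. We call $G$ *Hermitian* if $G^*=G$.

Let $Q$ be a quadratic form with constant coefficients in $u=(u_1,\dots,u_m)^T$ and its derivatives. Integration by parts gives $Q=u^TGu+\tau P$ for a unique Hermitian $G$ and a unique quadratic form $P$. We call $G$ the *matrix* of $Q$. The Euler–Lagrange expression of $Q$ is $2Gu$.

**Definition 1.3.** Let $(H_\alpha)$ be a finite family of Hermitian $m\times m$ matrices of degree at most $h$, with $m\ge2$. It is *anisotropic* if no nonzero $e\in R^m$ satisfies $e^*H_\alpha e=0$ for all $\alpha$. For $a\ge1$, put
$$
\mathcal H=\operatorname{span}_{\mathbb R}\{\partial^{2k}H_\alpha\mid a\le k<a+m\},\qquad n=a+m-1+\lceil h/2\rceil .
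$$
Choose a basis $G_1,\dots,G_N$ of $\mathcal H$, and quadratic forms $Q_j$ in $\dot u,\dots,u^{(n)}$ with matrices $G_j$. The *quadratic diffiety* $\mathfrak X(\mathcal H)$ is defined by
$$
\dot z_j=Q_j(u),\qquad 1\le j\le N. \tag{1.1}
$$

Its coordinates are $z,u,\dot u,\dots$, and its controls are $u^{(n)}$. Other choices of the $G_j$ and $Q_j$ give isomorphic diffieties. Constant translations of $u$ and $z$ are automorphisms.

**Lemma 1.4.** *i) Every $g\in GL_m(R)$ with $g^*\mathcal H'g=\mathcal H$ lifts to a unique isomorphism $\Phi_g:\mathfrak X(\mathcal H)\to\mathfrak X(\mathcal H')$ of the form $(u,z)\mapsto(gu,Mz+P)$, with $M$ a real matrix and $P$ a vector of quadratic forms.*

*ii) Let $A$ be a matrix over $R$ with $A^*G+GA\in\mathcal H$ for all $G\in\mathcal H$. There is a unique symmetry of the form $\delta_Au=Au$, $\delta_Az=Mz+P$. It is integrable iff the characteristic polynomial of $A$ has its coefficients in $\mathbb R$.*

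*Proof.* The form $Q'_j(gu)$ has matrix $g^*G'_jg\in\mathcal H$, so it is uniquely written $\sum_kM_{jk}Q_k+\tau P_j$. This gives $\Phi_g$, with inverse $\Phi_{g^{-1}}$. The field $\delta_A$ is built in the same way.

We have $\delta_A^ku=A^ku$. If $\delta_A$ is integrable, the $A^k$ have bounded degree, so $A$ is algebraic over $\mathbb R$ and its eigenvalues are complex numbers. Conversely, if the characteristic polynomial is real, the $A^k$ span a finite dimensional real space. Then every linear form in the derivatives of $u$ lies in a finite dimensional $\delta_A$-stable space. The same follows for quadratic forms, and then for the $z_j$. ∎

### 1.3. Linearized system

Let $\mathfrak Y$ be either $\mathfrak X(\mathcal H)_t$, with $p=m$, or a jet space $\mathbb T^p_t$. In the second case there are no variables $z$, and we put $n=0$.

Let $K$ be the fraction field of the ring of germs of functions at a point of $\mathfrak Y$. Differentials are taken modulo $dt$. Let $\Omega$ be the $K$-space with basis $dz_j,\ du_i^{(k)}$. The field $\tau$ acts on it by Lie derivative.

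We use the ring $K((\partial^{-1}))$ of formal pseudodifferential operators, where $\partial f=f\partial+\dot f$. Its adjoint is defined by $f^*=f$ and $\partial^*=-\partial$, and it transposes matrices. The order of a matrix is the greatest order of its entries. Define a $K$-linear map $\ell:\Omega\to K((\partial^{-1}))^{1\times p}$ by
$$
\ell(du_i^{(k)})=\partial^ke_i^T,\qquad \ell(dz_j)=\partial^{-1}\ell(dQ_j),
$$
where $(e_i)$ is the standard basis. Then $\ell(\tau\omega)=\partial\,\ell(\omega)$.

Let $\Omega_\rho$ be the span of $dz,du,\dots,du^{(\rho)}$. Since $\operatorname{ord}\ell(dz_j)<n$, we have
$$
\operatorname{ord}\ell(\omega)\le\rho\iff\omega\in\Omega_\rho\qquad(\rho\ge n). \tag{1.2}
$$

## 2. Some theoretical results

### 2.1. Functions of low order

**Lemma 2.1.** *On $\mathfrak X(\mathcal H)_t$, let $F\in K$ satisfy $\operatorname{ord}\ell(dF)\le r$, with $-1\le r\le a-2$. Then $F$ depends only on $t,u,\dots,u^{(r)}$, and only on $t$ if $r=-1$.*

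*Proof.* Write $dQ_j=2(G_ju)^Tdu+\tau\theta_j$, where the coefficients of $\theta_j$ are linear forms in the derivatives of $u$. Put $\eta_j=dz_j-\theta_j$. Then $\tau\eta_j=2(G_ju)^Tdu$, so $\operatorname{ord}\ell(\eta_j)\le-1$. Hence
$$
dF=\sum_jf_j\eta_j+P\,du,
$$
where $P$ is a row of differential operators of order at most $r$. From $d\,dF=0$ we get
$$
\sum_jf_j\,d\eta_j\equiv0\pmod{\eta,\ du,\dots,du^{(r)}}. \tag{2.1}
$$

Encode a tensor $\sum(du^{(i)})^T\otimes c_{ik}\,du^{(k)}$ by the matrix polynomial $\sum c_{ik}\lambda^i\mu^k$. The form $d\eta_j$ has constant coefficients, and $\tau\, d\eta_j=2(G_jdu)^T\wedge du$. So the left side of (2.1) is encoded by
$$
2\,\frac{G(-\lambda)-G(\mu)}{\lambda+\mu},\qquad G=\sum_jf_jG_j .
$$
If some $f_j\neq0$, then $G$ is nonzero, of degree $q\ge2a$. Every monomial of degree $q-1$ then occurs in this quotient. One of them is $\lambda^{r+1}\mu^{q-r-2}$, whose two exponents exceed $r$. This contradicts (2.1), so $dF=P\,du$. ∎

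In particular, the constants of $K$ are the real numbers. This is also true on a jet space.

### 2.2. An order bound for morphisms

We compare an upper and a lower estimate for the order of a second variation.

**Lemma 2.2.** *Let $G$ be Hermitian, and let $U\in K^m$ satisfy $U^TGU\in\tau K$. Put $v=\ell(dU)$ and $\rho=\max(\operatorname{ord}v,n)$. Then $\operatorname{ord}(v^*Gv)\le2\rho$.*

*Proof.* Applying $d$ and integrating by parts gives $(GU)^TdU=\tau\eta$ for some $\eta=\sum_y\eta_y\,dy$, where $y$ runs over the coordinates other than $t$. Define $\nabla:\Omega\to\Omega\otimes_K\Omega$ by $\nabla(\sum f_y\,dy)=\sum dy\otimes df_y$. Thus $\nabla dF$ is the Hessian of $F$. Applying $\nabla$ to our identity gives
$$
\sum_idU_i\otimes d(GU)_i=\tau\nabla\eta+\sum_y\eta_y\nabla d(\tau y)-\sum_i(GU)_i\nabla dU_i. \tag{2.2}
$$
The last two sums lie in $\Omega_\rho\otimes\Omega_\rho$. For the first, $\tau y$ is either a coordinate or some $Q_j$. For the second, $dU_i\in\Omega_\rho$ by (1.2).

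The map $B(\omega\otimes\omega')=\ell(\omega)^*\ell(\omega')$ is well defined on $\Omega\otimes_K\Omega$. It satisfies $B\circ\tau=0$, since $\partial^*=-\partial$. It sends $\Omega_\rho\otimes\Omega_\rho$ to matrices of order at most $2\rho$, and the left side of (2.2) to $v^*Gv$. ∎

In the rest of this section, $\mathcal H'$ is the space associated with an anisotropic family $(H'_\alpha)$ of size $m$ and an integer $a$ such that $2a\ge m$.

**Lemma 2.3.** *Let $v\ne0$ be an $m\times p$ pseudodifferential matrix of order $r$. Assume that the leading coefficients of its nonzero rows are linearly independent over $\mathbb R$. Then some $G\in\mathcal H'$ satisfies $\operatorname{ord}(v^*Gv)\ge2r+2a-m+1$.*

*Proof.* Let $i,j$ run over the nonzero rows. Let $r_i$ be their orders and $C$ the matrix of their leading coefficients. Choose $i_0$ with $r_{i_0}=r$. By anisotropy, some matrix $H$ of the family has $H_{i_0i_0}\ne0$. Hence
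$$
b:=\max_{i,j}(r_i+\deg H_{ij}+r_j)\ge2r .
$$
Let $\Theta_{ij}$ be $(-1)^{r_i}$ times the coefficient of $\partial^{b-r_i-r_j}$ in $H_{ij}$. The real matrix $\Theta$ is nonzero.

The matrix $(C,\dot C,\dots,C^{(m-1)})$ has full row rank over $K$. Indeed, the column spaces of $(C,\dots,C^{(l)})$ increase until they become $\tau$-stable, which happens for some $l\le m-1$. The annihilator of a $\tau$-stable space has a constant reduced echelon basis, so it is zero by the hypothesis on $C$. The same hypothesis gives $C^T\Theta\neq0$. Therefore $C^T\Theta\, C^{(l)}\ne0$ for some $l\le m-1$.

Let $v_l=(\operatorname{ad}\partial^2)^l(v)$. Its $i$-th row has order at most $r_i+l$, and the coefficient of that order is the $i$-th row of $2^lC^{(l)}$. So
$$
v^*H\partial^{2a}v_l=\sum_{k=0}^l(-1)^{l-k}\binom lk\,\bigl(v^*\partial^{2a+2k}Hv\bigr)\,\partial^{2(l-k)}
$$
has order exactly $b+2a+l$, with leading coefficient $2^lC^T\Theta\, C^{(l)}$. One of the matrices $v^*\partial^{2a+2k}Hv$ must have order at least $b+2a-l$. ∎

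**Proposition 2.4.** *Let $U\in K^m$ satisfy $U^TGU\in\tau K$ for all $G\in\mathcal H'$. Assume that $v=\ell(dU)\ne0$, and that the orders of the nonzero elements of $R^{1\times m}v$ are bounded below. Then some $g\in GL_m(R)$ satisfies*
$$
2\operatorname{ord}(gv)\le2n-2a+m-1 .
$$

*Proof.* Replacing $U$ by $gU$ and $H'_\alpha$ by $(g^{-1})^*H'_\alpha g^{-1}$ preserves the hypotheses. Choose $g$ so that $v$ has as many zero rows as possible, and then so that the sum of the orders $r_i$ of its other rows $v_i$ is minimal.

Suppose the leading coefficients satisfy a real linear relation with coefficients $\gamma_j$. Take $i$ with $\gamma_i\ne0$ and $r_i$ maximal. Replacing $v_i$ by $\sum_{\gamma_j\neq0}\gamma_j\partial^{r_i-r_j}v_j$ is an invertible operation that lowers its order or makes it zero, a contradiction.

So lem. 2.3 applies. With lem. 2.2 and $r=\operatorname{ord}v$, it gives $2r+2a-m+1\le2\max(r,n)$. Since $2a\ge m$, the maximum must be $n$. ∎

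**Theorem 2.5.** *Assume that the family is anisotropic and that $2a\ge m$.*

*i) Every local morphism from a jet space to $\mathfrak X(\mathcal H')$ depends locally on $t$ only.*

*ii) No nonempty open subset of $\mathfrak X(\mathcal H')_t$ is isomorphic to an open subset of a product $\mathfrak Z\times\mathbb T^1$. In particular, the system is nowhere flat.*

*Proof.* i) Let $(U,Z)$ be the components of the morphism. Here $n=0$ and $v=\ell(dU)$ is a differential operator. If $v\ne0$, prop. 2.4 gives a nonzero differential operator of negative order. So $U$ depends on $t$ only. Then so does $\tau Z$, and hence $Z$.

ii) Otherwise, project an analytic trajectory of the open set to a trajectory $\gamma$ of $\mathfrak Z$. The map $(t,w,\dot w,\dots)\mapsto(\gamma(t),w,\dot w,\dots)$ gives a local morphism $\mathbb T^1_t\to\mathfrak X(\mathcal H')_t$ that is injective for fixed $t$. Its time component is $t$ plus a constant, so this contradicts i). ∎

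## 3. Local classification of quadratic diffieties

In this section, $\mathcal H$ and $\mathcal H'$ come from two anisotropic families of size $m$ and degree at most $h$, with the same $a$. We assume that
$$
a>(m+1)\,r_0,\qquad\text{where } r_0=\lfloor3(m-1)/2\rfloor+\lceil h/2\rceil. \tag{3.1}
$$
This implies $2a\ge m$ and $r_0\le a-2$.

### 3.1. Isomorphisms are affine

**Theorem 3.1.** *Under these hypotheses:*

*i) Let $(U,Z)$ be the components of a local isomorphism from $\mathfrak X(\mathcal H)_t$ to $\mathfrak X(\mathcal H')_t$ that preserves $t$. Locally $U=vu+c$, where the vector $c$ and the coefficients of the differential operator $v$ depend on $t$ only. Moreover, $v^*Gv\in\mathcal H$ and $Gc=0$ for all $G\in\mathcal H'$.*

*ii) Every isomorphism between connected open subsets of $\mathfrak X(\mathcal H)$ and $\mathfrak X(\mathcal H')$ is the restriction of some $\Phi_g$ followed by a translation.*

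*Proof.* i) We proceed in four steps.

a) *Reduction to bounded order.* The isomorphism identifies the fields $K$ and the spaces $\Omega$ of the two diffieties. Let $\ell'$ be the map of subsec. 1.3 for the target, and put $v=\ell(dU)$. The maps $\ell$ and $\omega\mapsto\ell'(\omega)v$ are $K$-linear, turn $\tau$ into $\partial$, and agree on the $dU_i$. Hence they are equal, and $\ell'(du)\,v=I$. By symmetry, $v$ is invertible with inverse $\ell'(du)$.

The nonzero elements of $R^{1\times m}v$ therefore have order at least $-\operatorname{ord}v^{-1}$. Prop. 2.4 and the value of $n$ give $g\in GL_m(R)$ with $\operatorname{ord}(gv)\le r_0$. By lem. 2.1, $gU$ depends only on $t,u,\dots,u^{(r_0)}$. Thus $U$ does not depend on $z$, and $v$ is a differential operator. By symmetry, so is $v^{-1}$.

The conclusion is unchanged if we replace $U$ by $gU$ and transform the family $(H'_\alpha)$ accordingly. We do so, and make no further use of the degrees of the $H'_\alpha$. Let $K_k$ be the subfield of functions of $t,u,\dots,u^{(k)}$. Now $U\in K_{r_0}^m$.

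b) *The coefficients of $W=(v^*)^{-1}$ belong to $K_{a-1}$.* Let a row $W_i$ have order $q\ge1$. The rows of differential operators of order less than $q$, together with the $\partial^kW_i$ for $0\le k<q+r_0$, span a $K$-space of dimension $mq+q+r_0$. Right multiplication by $v^*$ maps it injectively to rows of order less than $q+r_0$. These form a space of dimension $m(q+r_0)$, so $q\le(m-1)r_0$.

The coefficients of $v^*$ belong to $K_{2r_0}$. So $Wv^*=I$ is a linear system over $K_{(m+1)r_0}\subset K_{a-1}$ for the coefficients of $W$. Its solution over $K$ is unique, and therefore lies in this subfield.

c) *The Euler–Lagrange identity.* Let $G'\in\mathcal H'$, so that $U^TG'U=\tau F$ for some $F\in K$. Each $\partial/\partial z_j$ commutes with $\tau$, so $\gamma_j=\partial F/\partial z_j$ is a real constant. Thus $U^TG'U-\sum\gamma_jQ_j$ is the total derivative of a function independent of $z$. Its Euler–Lagrange expression vanishes, which gives
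$$
v^*(G'U)=Gu,\qquad G=\sum\gamma_jG_j\in\mathcal H. \tag{3.2}
$$
Hence $G'U=W(Gu)$. By b), the components of $G'U$ are affine in the variables $u^{(k)}$, $k\ge a$, taken together.

d) *Vanishing of the Hessian.* For $F$ independent of $z$, define the matrix polynomial
$$
S_F(\lambda,\mu)=\sum_{i,k}\frac{\partial^2F}{\partial u^{(i)}\partial u^{(k)}}\lambda^i\mu^k .
$$
We have $S_{\tau F}=(\lambda+\mu)S_F+\tau S_F$. So if $\chi\in R$ is monic of degree $k$, the top homogeneous part of $S_{\chi F}$ is that of $S_F$ multiplied by $(\lambda+\mu)^k$.

Let $F$ be a component of some $H'_\alpha U$, and suppose $S_F\ne0$. Some entry of the top part of $S_{\tau^{2a}F}$ is then a nonzero homogeneous polynomial divisible by $(\lambda+\mu)^{2a}$. By a Vandermonde determinant, it has at least $2a+1$ monomials (Hajós' lemma). But c), applied to $G'=\partial^{2a}H'_\alpha$, allows only monomials $\lambda^i\mu^k$ with $\min(i,k)<a$. There are at most $2a$ of these in each degree. Hence $S_F=0$.

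By anisotropy, the $H'_\alpha$ have no common kernel over $\mathbb R(\partial)$. So $\sum B_\alpha H'_\alpha=\chi I$ for some matrices $B_\alpha$ over $R$ and some monic $\chi$. Then $S_{\chi U_i}=0$, and so $S_{U_i}=0$. This means that $U=vu+c$ with coefficients depending on $t$ only. Finally, (3.2) gives $v^*G'v=G$ and $G'c=0$.

ii) Extend the isomorphism by the identity on $t$. Now $v$ and $c$ are constant, so $v$ is a matrix $g$ over $R$. Applying i) to the inverse as well gives $g\in GL_m(R)$ and $g^*\mathcal H'g=\mathcal H$. The difference between $Z$ and the corresponding component of $\Phi_g$ is killed by $\tau$, so it is constant. Analytic continuation concludes. ∎

**Corollary 3.2.** *Under the same hypotheses:*

*i) The diffieties $\mathfrak X(\mathcal H)$ and $\mathfrak X(\mathcal H')$ are somewhere locally isomorphic iff $g^*\mathcal H'g=\mathcal H$ for some $g\in GL_m(R)$. For families reduced to single matrices $H$ and $H'$, this condition reads $g^*H'g=\kappa H$ with $\kappa\in\mathbb R^\times$.*

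*ii) Every local automorphism of $\mathfrak X(\mathcal H)$ with connected domain extends to a global polynomial automorphism. These form the group*
$$
\mathbb R^{m+N}\rtimes\{g\in GL_m(R)\mid g^*\mathcal Hg=\mathcal H\}.
$$

*Proof.* Only the case of single matrices needs an argument. There $g^*H'g=\kappa H$, where both $\kappa$ and $\kappa\,\partial^{2m-2}$ lie in the span of $1,\partial^2,\dots,\partial^{2m-2}$. So $\kappa$ is constant. ∎

### 3.2. Structure of integrable symmetries

**Theorem 3.3.** *Assume anisotropy and (3.1).*

*i) Every local integrable symmetry of $\mathfrak X(\mathcal H)_t$ locally satisfies $\delta u=Au+c$, where $c$ and the coefficients of the differential operator $A$ depend on $t$ only. The powers of $A$ have bounded order. Moreover, $A^*G+GA\in\mathcal H$ and $Gc=0$ for all $G\in\mathcal H$.*

*ii) On a connected open subset of $\mathfrak X(\mathcal H)$, the integrable symmetries are exactly the sums of an infinitesimal translation and an integrable field $\delta_A$ of lem. 1.4.*

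*Proof.* i) Apply th. 3.1 i) to the flow of lem. 1.2, differentiate at $\varepsilon=0$, and continue analytically. The powers of $A$ have bounded order because $\delta^ku=A^ku+A^{k-1}c$.

ii) Here $A$ and $c$ are constant. The functions $(\delta-\delta_A)z_j$ are killed by $\tau$, so $\delta-\delta_A$ is a translation. The converse is proved as in lem. 1.4 ii), with affine forms in place of linear ones. ∎

## 4. Examples and computations: homogeneous diffieties that are not flat

Let $J=E_{21}-E_{12}$, where the $E_{ij}$ are the $m\times m$ matrix units. The form $L$ of (0.1) has matrix $H=I+\partial J$, and $L(u^{(k)})$ has matrix $(-1)^k\partial^{2k}H$. So (0.1) is the quadratic diffiety of the single matrix $H$. We denote it by $\mathfrak X_{m,a}$.

The matrix $H$ is anisotropic. Indeed, dividing a nonzero $e\in R^m$ by a power of $\partial$, we may assume $e(0)\neq0$. Then $e^*He$ takes the value $|e(0)|^2\ne0$ at $\partial=0$.

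### 4.1. Transitivity

**Theorem 4.1.** *For $m\ge2$ and $2a\ge m$, the diffiety $\mathfrak X_{m,a}$ is homogeneous under its global polynomial integrable symmetries. However, every local morphism from a jet space to it depends locally on $t$ only. It is nowhere flat and nowhere has a factor $\mathbb T^1$, even if time-dependent isomorphisms are allowed.*

*Proof.* By th. 2.5, we only need to prove homogeneity. Let $\mathrm U(H)=\{g\in GL_m(R)\mid g^*Hg=H\}$. Modulo a total derivative,
$$
L\equiv(u_1-\dot u_2)^2+u_2^2-\dot u_2^2+\sum_{i\ge3}u_i^2 .
$$
So $\mathrm U(H)$ contains the involution $\sigma$ that changes the sign of $u_1-\dot u_2$ and fixes $u_2,\dots,u_m$. For $i\ge3$, it also contains the involution $\pi_i$ that exchanges $u_1-\dot u_2$ with $u_i$ and fixes the other $u_k$, $k\ge2$.

Let $V$ be the real span of the matrices $A$ with $A^*H+HA=0$ and real characteristic polynomial. It is stable under conjugation by $\mathrm U(H)$, and it contains $J$ and $J_1=\sigma J\sigma$. The upper left blocks of these matrices are
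$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
\sigma=\begin{pmatrix}-1&2\partial\\0&1\end{pmatrix},\qquad
J_1=\begin{pmatrix}-2\partial&1+4\partial^2\\-1&2\partial\end{pmatrix}.
$$
For $B=J$ or $J_1$, the matrix $e^{\theta B}=I+\sin\theta\,B+(1-\cos\theta)B^2$ belongs to $\mathrm U(H)$. Differentiating the conjugation gives $[B,V]\subset V$.

With $\chi=1+2\partial^2$, the blocks satisfy $J^2=J_1^2=-I$ and $JJ_1+J_1J=2\chi I$. Hence
$$
[J,[J,J_1]]=-4J_1-4\chi J,\qquad [J_1,[J_1,J]]=-4J-4\chi J_1. \tag{4.1}
$$
By induction, $\chi^kJ$ and $\chi^kJ_1$ belong to $V$ for all $k$. So $V$ contains $\partial^{2k}B$ for all $k$, where $B$ is $J$ or one of the $\pi_iJ\pi_i$.

Suppose that homogeneity fails. Then a nonzero form $\sum f_jdz_j+P\,du$ with rational coefficients annihilates all global polynomial integrable symmetries, where $P=(P_1,\dots,P_m)$ is a row of differential operators. The translations of $z$ give $f_j=0$. By linearity, the form annihilates $\delta_A$ for every $A\in V$. Thus $(PB)(u^{(2k)})=0$ for all $k$.

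For large $k$, the coefficients of $PB$ do not involve $u^{(2k)}$ or its derivatives, so $PB=0$. Now $PJ=0$ gives $P_1=P_2=0$. The first column of $\pi_i$ is $e_i$, so $P\pi_iJ=0$ gives $P_i=0$ for $i\geq3$. The form is zero, a contradiction. ∎

By (4.1), $J$ and $J_1$ satisfy, up to scaling, the Dolan–Grady relations [DG] of the Onsager algebra.

### 4.2. All automorphisms and symmetries with two controls

**Theorem 4.2.** *Let $m=2$ and $a\ge7$.*

*i) The local automorphisms of $\mathfrak X_{2,a}$ with connected domain are the restrictions of the elements of $\mathbb R^4\rtimes(\mathbb R_{>0}\times\mathrm U(H))$. Moreover,*
$$
\mathrm U(H)/\{\pm I\}\cong SO(2)*\mathbb Z/2 .
$$

*ii) On any nonempty connected open subset of $\mathfrak X_{2,a}$, the integrable symmetries are the sums of a translation and a field $\delta_A$, where*
$$
A=\kappa I+\omega\,gJg^{-1},\qquad\kappa,\omega\in\mathbb R,\quad g\in\mathrm U(H).
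$$
*Those for which $\delta u$ has order at most $\varpi$ form a real algebraic set of dimension $\lfloor\varpi/2\rfloor+6$.*

*Proof.* Here $h=1$ and $r_0=2$, so (3.1) holds.

i) If $g^*Hg=\kappa H$, evaluation at $\partial=0$ gives $\kappa>0$. So the first assertion is cor. 3.2. For the second, we lower the degree step by step, as in the factorization of paraunitary matrices [Va].

Let $g\in\mathrm U(H)$ have degree $k\ge1$. Its determinant is constant, so its leading coefficient is singular. After left multiplication by a rotation $\rho(\theta)=e^{\theta J}$, its second row has degree less than $k$. Let $x\ne0$ be the coefficient of $\partial^k$ in the first row, and $y$ that of $\partial^{k-1}$ in the second. The coefficient of $\partial^{2k}$ in $g^*Hg=H$ gives
$$
x^T(x-2y)+(x-2y)^Tx=0 .
$$
Hence $x=2y$, and $\sigma g$ has degree less than $k$. The elements of degree $0$ are the rotations. So the rotations and $\sigma$ generate $\mathrm U(H)$.

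The leading coefficient of $\sigma$ is $2E_{12}$, and $E_{12}\rho(\theta)E_{12}=\sin\theta\,E_{12}$. So a word with $k$ letters $\sigma$, separated by rotations other than $\pm I$, has degree exactly $k$. Therefore $\mathrm U(H)/\{\pm I\}$ is the free product of $SO(2)/\{\pm I\}\cong SO(2)$ and $\langle\sigma\rangle$.

ii) We use th. 3.3 ii). As in cor. 3.2, we have $A^*H+HA=2\kappa H$ with $\kappa\in\mathbb R$. The matrix $B=A-\kappa I$ satisfies $B^*H=-HB$ and has a real characteristic polynomial. So $\operatorname{tr}B=\operatorname{tr}B^*=-\operatorname{tr}B=0$. Since $B(0)$ is skew-symmetric, $\det B=\omega^2$ with $\omega$ real. Thus $B^2=-\omega^2I$ and $B^*HB=\omega^2H$.

If $\omega=0$, anisotropy gives $B=0$. Otherwise $B/\omega$ belongs to $\mathrm U(H)$ and has square $-I$. In a free product, an element of finite order is conjugate into a factor. Since $\sigma^2=I$, we get $B/\omega=\pm gJg^{-1}$. Conversely, all the stated matrices give integrable symmetries by lem. 1.4.

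Each coset $g\,SO(2)$ has a unique representative $\rho(\theta_1)\sigma\cdots\rho(\theta_k)\sigma$ with $k\ge0$, $\theta_1\in[0,\pi)$ and $\theta_2,\dots,\theta_k\in(0,\pi)$. By i), $gJg^{-1}$ then has degree $2k$. For $\omega\ne0$, uniqueness of reduced words shows that $A$ determines $\kappa,\omega,\theta_1,\dots,\theta_k$. So the matrices $A$ of degree $2k$ form a semialgebraic set of dimension $k+2$, and odd degrees do not occur. The translations add $4$ dimensions. The whole set is algebraic by lem. 1.4 ii). ∎

## 5. Testing the existence of an integrable symmetry

**Theorem 5.1.** *No algorithm decides, for a strongly accessible time-invariant control system given by polynomials with rational coefficients, whether its diffiety has a nonzero time-independent integrable symmetry. This holds whether the symmetry is required to be global or only defined on some open set.*

Here strong accessibility means that $\tau F=0$ only for locally constant $F$. We use the following theorem of Denef [De]: no algorithm decides whether a system of polynomial equations with coefficients in $\mathbb Z[s]$ has a solution in $\mathbb R(s)$. We first translate such a system into a question of isotropy. We then modify (1.1) to remove its translations and homotheties.

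### 5.1. From equations to Hermitian forms

The next lemma adapts a device used over $\mathbb Q$ by R. M. Robinson, see [Ma].

**Lemma 5.2.** *From a system of equations over $\mathbb Z[s]$, one can compute quadratic forms over $\mathbb Z[s]$ that have a common nonzero zero over $\mathbb R(s)$ iff the system has a solution in $\mathbb R(s)$.*

*Proof.* With auxiliary unknowns, we may assume that the equations have degree at most $2$ in $x_1,\dots,x_k$. Homogenize them to degree $2$ with $x_0$. Put $\Delta=1+s^4$, and add four unknowns and the equations
$$
p^2-\Delta q^2=x_0^2,\qquad x_1^2+\dots+x_k^2+\alpha^2+\beta^2=p^2 .
$$
If $x_0=0$, then $p=q=0$ because $\Delta$ is not a square, and then all the unknowns vanish. So a nonzero zero gives a solution of the original system.

Conversely, take a solution and put $x_0=1$. By interpolation, choose $f\in\mathbb R(s)$, finite and positive on $\mathbb R$, with $f^2/\Delta=1$ at infinity and at the real poles of the $x_i$. Put
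$$
p_1=\frac{\Delta+f^2}{\Delta-f^2},\qquad q_1=\frac{2f}{\Delta-f^2},
$$
so that $p_1^2-\Delta q_1^2=1$. On the real projective line, $1/p_1$ is regular, has absolute value less than $1$, and vanishes at the poles of the $x_i$. Hence $\sum x_i^2\le p_1^{2l}$ for large $l$.

Define $p+q\sqrt\Delta=(p_1+q_1\sqrt\Delta)^l$. The binomial formula gives $|p|\ge|p_1|^l$. So $p^2-\sum x_i^2$ is nonnegative on $\mathbb R$, and is therefore a sum of two squares in $\mathbb R(s)$. ∎

Rename these unknowns $x_2,\dots,x_m$. Add an unknown $x_1$ and the equation $\Lambda x=0$, where $\Lambda(s)=(1,s,\dots,s^{m-1})$. This does not affect the existence of a nonzero solution, and $m\ge3$. Let $P_\alpha(s)$ be the symmetric matrices of the quadratic forms. Our family consists of three groups:
$$
P_\alpha(\partial^2);\qquad \partial^{2k_1}\Lambda(\partial^2)^T\Lambda(\partial^2);\qquad \partial^{2k_2+1}(E_{ij}-E_{ji}),\quad i<j. \tag{5.1}
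$$
They generate subspaces $\mathcal H_1,\mathcal H_2,\mathcal H_3$ of $\mathcal H$. We choose $k_1,k_2$ so that the exponents of $\partial$ in these subspaces lie in three disjoint intervals, in increasing order. This condition does not depend on $a$. We then choose $a$ satisfying (3.1).

The family (5.1) is isotropic iff the original system is solvable. Indeed, a nonzero polynomial solution $x(s)$ gives the isotropic vector $x(\partial^2)$. Conversely, if $e$ is isotropic, the third group shows that $e(-\partial)$ is proportional to $e(\partial)$. So $e$ is proportional to some $x(\partial^2)$, and $x$ solves the equations.

**Lemma 5.3.** *If (5.1) is anisotropic, the operator $A$ of th. 3.3 i) is $\kappa I$ with $\kappa\in\mathbb R$. Moreover $c^{(\nu)}=0$, where $\nu$ is the greatest degree in $\mathcal H$.*

*Proof.* For every real skew-symmetric $S$ we have $S\partial^\nu\in\mathcal H$. This gives $c^{(\nu)}=0$ and
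$$
A^*S\partial^\nu+S\partial^\nu A\in\mathcal H. \tag{5.2}
$$
Suppose that $A$ has order $k\ge1$ and leading coefficient $A_k$. Then $(-1)^kA_k^TS+SA_k=0$ for all $S$. Taking $S$ of rank $2$ shows that $A_k^T$ preserves every plane, so it is scalar because $m\ge3$. The powers of $A$ then have unbounded order, which is excluded. So $A$ has order $0$.

No element of $\mathcal H$ has a term in $\partial^{\nu-1}$. Thus (5.2) gives $S\dot A=0$ for all $S$, and $A$ is constant.

For $G\in\mathcal H_2$, the exponents in $A^TG+GA$ now force it to lie in $\mathcal H_2$. Comparing degrees gives $A^T\Lambda^T\Lambda+\Lambda^T\Lambda A=2\kappa\Lambda^T\Lambda$ with $\kappa\in\mathbb R$. Hence $\Lambda(A-\kappa I)=0$. The entries of $\Lambda$ are independent over $\mathbb R$, so $A=\kappa I$. ∎

### 5.2. Removing the translations and homotheties

Add a free function $y$, and put $D=\tau+y$ and $q=n+1$. Let $Q_j^y$ be obtained from $Q_j$ by replacing each $u^{(k)}$ by $D^ku$. Consider the diffiety $\widetilde{\mathfrak X}$ defined by
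$$
\dot\zeta+2y\zeta=(y^{(q)})^2,\qquad \dot z_j+2yz_j=Q_j^y+1. \tag{5.3}
$$
This is a polynomial system with controls $w=(u^{(n)},y^{(q)})$. It can be computed over $\mathbb Q$ from (5.1).

Fix an analytic solution $(y(t),\zeta(t))$ of the first equation, and put $E=\exp\int y\,dt$. The variables
$$
\hat u=Eu,\qquad \hat z_j=E^2z_j-\int E^2dt
$$
satisfy (1.1). They identify the *fibre* over this solution with an open subset of $\mathfrak X(\mathcal H)_t$. Every finite jet of $(y,\zeta)$ compatible with the equation comes from such a solution. So an identity that holds on all fibres holds on $\widetilde{\mathfrak X}$.

In this subsection, orders are taken with respect to $w$, and functions of the state have order $-1$. If $F$ has order $k\ge0$, then $\tau F$ has order $k+1$ and is affine in $w^{(k+1)}$.

**Lemma 5.4.** *Let $F$ be a germ of function on $\widetilde{\mathfrak X}$.*

*i) If $\tau^qF$ has order at most $0$, then $F$ is a function of $y$ alone.*

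*ii) If $(\tau+by)F=b'$ with $b,b'\in\mathbb R$, then $F$ is constant. If moreover $b\ne0$, then $F=b'=0$.*

*Proof.* i) On a fibre we have $\operatorname{ord}\ell(dF)\le n-q=-1$. By lem. 2.1, $F$ depends only on $\zeta$, $y$ and the derivatives of $y$. Since $q\ge2$, both $F$ and $\tau F$ are functions of the state. The coefficient of $(y^{(q)})^2$ in $\tau F$ gives $\partial F/\partial\zeta=0$. The hypothesis on $\tau^qF$ then excludes $\dot y,\ddot y,\dots$

ii) Comparing orders shows that $F$ is a function of the state. By induction, $\tau^qF$ is a polynomial in $F,y,\dots,y^{(q-1)}$. So $F=F(y)$ by i), and $F'(y)\dot y+byF=b'$ gives the result. ∎

In particular, (5.3) is strongly accessible. Th. 5.1 now follows from Denef's theorem and the next proposition.

**Proposition 5.5.** *i) If (5.1) is isotropic, $\widetilde{\mathfrak X}$ has a nonzero global polynomial integrable symmetry.*

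*ii) If (5.1) is anisotropic, every integrable symmetry on an open subset of $\widetilde{\mathfrak X}$ is zero.*

*Proof.* i) Let $e$ be a nonzero isotropic vector, and put $b_j=(e^*G_j)(D)\,u$. Let $\mathcal F$ be the differential field generated by $y$ and the $b_j$. As $\mathcal F[\partial]$ is an Ore domain, the $N$ equations
$$
(\partial+2y)T_j=2b_jT_0
$$
have a nonzero solution $(T_0,\dots,T_N)$ in it, and necessarily $T_0\ne0$.

Apply these operators to $f^ly^{(k)}$, where $f$ is a common denominator of their coefficients, $l$ exceeds their orders, and $k$ is large. We obtain polynomials $\varphi,\psi_j\in\mathcal F$ with
$$
(\tau+2y)\psi_j=2b_j\varphi,\qquad e(D)\varphi\ne0 .
$$

Put $\delta y=\delta\zeta=0$ and $\delta u=e(D)\varphi$. Then $\delta b_j=(e^*G_je)(D)\varphi=0$, so $\delta$ kills $\mathcal F$. We integrate by parts using $(\tau+2y)(f_1f_2)=f_2Df_1+f_1Df_2$, and get
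$$
\delta Q_j^y=2b_j\varphi+(\tau+2y)\beta_j,
$$
with $\beta_j$ bilinear in the $D^iu$ and the $D^i\varphi$. Setting $\delta z_j=\psi_j+\beta_j$ defines a symmetry. It is integrable because $\delta^2u=0$ and $\delta^3z=0$.

ii) Let $\delta$ be integrable. Let $Y$ and $Z$ be the images of $y$ and $\zeta$ under its flow, so that
$$
\tau Z+2YZ=(\tau^qY)^2 .
$$
Suppose that $\tau^qY$ has order $k\ge1$. It is then affine and nonconstant in $w^{(k)}$, and $Y$ has order less than $k$. The equation forces $Z$ to have order less than $k$ too. Its left side is then affine in $w^{(k)}$, while its right side is not. So $\tau^qY$ has order at most $0$, and $Y$ is a function of $y$ by lem. 5.4 i). Hence $\delta y=\varphi(y)$.

The function $\psi=\delta\zeta$ satisfies
$$
(\tau+2y)\psi=2y^{(q)}\tau^q\varphi-2\varphi\zeta .
$$
Differentiating with respect to $\zeta$ gives $\tau(\partial\psi/\partial\zeta)=-2\varphi(y)$. By lem. 5.4 i), $\partial\psi/\partial\zeta$ is a function $F(y)$. Then $F'(y)\dot y=-2\varphi(y)$ forces $\varphi=0$, and lem. 5.4 ii) gives $\psi=0$.

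So $\delta$ restricts to an integrable symmetry of each fibre. By th. 3.3 i) and lem. 5.3, we have there $\delta u=\kappa u+E^{-1}c(t)$, with $\kappa$ constant on the fibre and $c^{(\nu)}=0$. On $\widetilde{\mathfrak X}$, the functions $\kappa=\partial(\delta u_1)/\partial u_1$ and $\gamma=\delta u-\kappa u$ therefore satisfy $\tau\kappa=0$ and $D^\nu\gamma=0$. By repeated use of lem. 5.4 ii), $\kappa$ is constant and $\gamma=0$.

Finally, (5.3) gives $(\tau+2y)(\delta z_j-2\kappa z_j)=-2\kappa$. By lem. 5.4 ii) again, $\kappa=0$ and $\delta z_j=0$. ∎

## Conclusion

Integrable symmetries can be transitive on a diffiety that has no trivial factor, and their dimension can grow linearly with the order. Their existence cannot be decided in general. For anisotropic quadratic diffieties satisfying (3.1), they are nevertheless completely described, as is the pseudogroup of local automorphisms.

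Three questions remain open. The proof of th. 4.1 uses the real field in an essential way, since $H$ has the isotropic vector $(1,i,0,\dots,0)^T$ over $\mathbb C$; we do not know whether a homogeneous holomorphic diffiety must be flat at generic points. We have made no attempt to optimize (3.1), and th. 4.2 may hold for smaller $a$. Finally, our arguments do not cover changes of time, so they do not decide the orbital flatness of (0.1).
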